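# RESONANCE AND SHARP TEMPORAL CONVERGENCE ORDERS OF THE PETROV–GALERKIN CRANK–NICOLSON SCHEME FOR PARABOLIC OPTIMAL CONTROL PROBLEMS WITH ROUGH DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem for the heat equation with finitely many time-dependent, box constrained controls is discretized by the undamped Petrov–Galerkin Crank–Nicolson scheme on quasi-uniform grids. Let the initial value have Sobolev regularity $s\in[-1,2]$ and the actuators regularity $\sigma\in[-1,1]$, with $s+\sigma\ge-1$, and let the remaining data be sufficiently regular. We prove that the worst-case temporal order of the postprocessed control is exactly $\min\{2,\,1+s+\sigma,\,3+2\sigma\}$. The lower bounds come from a resonance between the discrete state and the discrete adjoint state. Because of this resonance, refining the spatial mesh can increase the worst-case error. For a point actuator in two dimensions with generic smooth data, inactive constraints, and a fine spatial mesh, the order is exactly one. For $s+\sigma<-1$ we give examples in which the discrete controls converge weakly to a wrong limit.

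**Key words.** optimal control, heat equation, Crank–Nicolson scheme, nonsmooth data, pointwise control, error estimates, lower bounds

**AMS subject classifications.** 49M25, 49J20, 65M12, 65M15, 65M60

## 1. Introduction.

This paper determines how much regularity of the initial value and of the actuators the Petrov–Galerkin Crank–Nicolson scheme, or cG(1) method, needs in order to approximate an optimal control. We study the following problem:

$$\text{Minimize } J(q,u)=\frac12\int_0^T\!\!\int_\Omega(u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt\tag{1.1a}$$

subject to

$$\partial_tu-\Delta u=f+\sum_{i=1}^Dq_ig_i\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0,\tag{1.1b}$$

and

$$q_i^a\le q_i(t)\le q_i^b,\qquad i=1,\dots,D.\tag{1.1c}$$

We call the given profiles $g_i$ the actuators.

Meidner and Vexler [9] showed that a postprocessed cG(1) control $\tilde q_{kh}$ approximates the optimal control $\bar q$ with

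$$\|\bar q-\tilde q_{kh}\|_{L^2(0,T;\mathbb R^D)}=\mathcal O(k^2+h^2),\tag{1.2}$$

where $k$ is the time step and $h$ the mesh size. Their hypotheses include $g_i,u_0,\Delta u_0\in H_0^1(\Omega)$ and a condition on the active sets. In [9, Remark 7.1] they warn of instabilities when $u_0$ is incompatible and suggest damping steps.

Von Daniels, Hinze, and Vierling [3] exchanged the trial and test spaces and obtained second order without a condition on the active sets; see also [2]. Both papers keep the above hypotheses on $u_0$ and $g_i$. Crank–Nicolson schemes for unconstrained problems are analyzed in [1], and a higher order discontinuous Galerkin scheme in [13]. Point actuators have been treated with the dG(0) method [6, 7], with almost the order $k+h^2$ in two dimensions [7]. For the heat equation alone, it is classical that the Crank–Nicolson scheme carries rough data along as a slowly decaying oscillation [5, 8, 11]. We are not aware of published upper or lower bounds for the effect of this oscillation on the control computed by the scheme of [9].

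Our main result describes this effect. Let $u_0\in\dot H^s$ and $g_i\in\dot H^\sigma$ in the scale of the Dirichlet Laplacian, where $s\in[-1,2]$, $\sigma\in[-1,1]$, and $s+\sigma\ge-1$. Let $f$ and $\hat u$ satisfy Assumption 1 below, and put

$$\rho:=\max\{0,\ 1-s-\sigma,\ -1-2\sigma\},\qquad r^-:=\max\{0,-r\}.\tag{1.3}$$

On quasi-uniform grids in space and time, we prove in Theorem 6.1 that

$$\|\bar q-\tilde q_{kh}\|_{L^2(0,T;\mathbb R^D)}\le C\Big\{\frac{k^2}{(k+h)^\rho}+h^{2-s^--\sigma^-}\Big\}.\tag{1.4}$$

For no such pair $(s,\sigma)$ can the temporal order $2-\rho$ be improved (Theorems 6.2 and 7.3, Remark 7.4). The regularity of $\bar q$ does not explain this loss. If the tracking term is evaluated with the midpoint values of the discrete state, as in one of the schemes of [1], the first term in (1.4) can be replaced by $k^{2-\rho/2}$. The additional loss occurs because the oscillating state drives the discrete adjoint equation exactly at its own frequency.

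In particular, we obtain the following.

1. For $g_i\in H_0^1(\Omega)$, estimate (1.2) holds for every $u_0\in L^2(\Omega)$. It needs neither damping nor a condition on the active sets.
2. For $u_0,g_i\in L^2(\Omega)$, the worst-case error is of exact order $k$ if $h=k$. On the *coarser* mesh $h=k^{2/3}$ it is $\mathcal O(k^{4/3})$.
3. In the usual variational setting $u_0\in L^2(\Omega)$, $g_i\in H^{-1}(\Omega)$, the scheme has no positive worst-case order, whereas the midpoint variant has order one.
4. For a point actuator in two dimensions, $u_0=f=0$, generic smooth $\hat u$, inactive constraints, and $h/k$ small, the postprocessed control has exactly order one (Theorem 7.5).
5. There are $u_0=g_1\in H^{-1}(\Omega)$ for which, with $h/k$ small, the discrete controls asymptotically alternate between the two bounds, whatever $\hat u$ is (Theorem 7.6).

We do not claim that the spatial term in (1.4) is sharp, and we do not analyze damped schemes or graded time grids.

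Sections 2 and 3 introduce the problem and its discretization. Section 4 contains stability estimates for a single spatial mode, and section 5 the corresponding error estimates and the resonance. Section 6 proves (1.4) and a matching lower bound. Section 7 presents examples with fixed data.

## 2. Continuous problem.

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a convex polygon or polyhedron, $I=(0,T)$, $H=L^2(\Omega)$, and $V=H_0^1(\Omega)$. Let $A=-\Delta$ with Dirichlet conditions, and let $\underline\lambda$ be its smallest eigenvalue. The space $\dot H^r$ carries the norm $\|v\|_r=\|A^{r/2}v\|$, where $\|\cdot\|$ is the norm of $H$. Thus $\dot H^{-1}=V^*$, $\dot H^1=V$, and $\dot H^2=H^2(\Omega)\cap V$.

We write $\|\cdot\|_I$ for the norm of $L^2(I,H)$. For scalar or $\mathbb R^D$-valued functions of time, $|\cdot|_I$ and $\langle\cdot,\cdot\rangle_I$ denote the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ the maximum norm.

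Let $\alpha>0$, $q_i^a<q_i^b$, and $Gp=\sum_ip_ig_i$. For $u_0,g_i\in V^*$ and $f,\hat u\in L^2(I,H)$, the mild solution $u(q)$ of (1.1b) lies in $L^2(I,H)$. The adjoint state $z(q)\in C(\bar I,V)$ solves
$$-\partial_tz+Az=u(q)-\hat u,\qquad z(T)=0.$$
We set $w(q)=G^*z(q)$. The unique optimal control is characterized by

$$\bar q=P_{\rm ad}\big(-\alpha^{-1}w(\bar q)\big),\tag{2.1}$$

where $P_{\rm ad}$ is the pointwise projection onto the box (1.1c).

**Assumption 1.** *For some $s\in[-1,2]$ and $\sigma\in[-1,1]$ with $s+\sigma\ge-1$,*
$$u_0\in\dot H^s,\quad g_i\in\dot H^\sigma,\quad f\in H^1(I,H),\quad \hat u\in H^1(I,\dot H^{\sigma^-}),\quad \hat u(T)\in\dot H^{1+\sigma^-}.$$

Then $0\le\rho\le2$. For $\sigma\ge0$, the conditions on $f$ and $\hat u$ follow from those of [9]. The positive constants $c,C$ never depend on $k$ or $h$. Under Assumption 1, they depend on $u_0,g_i,f,\hat u$ only through a bound for the norms listed there.

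## 3. Discretization.

### 3.1. Discretization in time.

Let $0=t_0<\dots<t_M=T$ with $M\ge3$. The interval $I_m=(t_{m-1},t_m]$ has length $k_m$, and $k=\max k_m$. As in [9], we assume $k\le\gamma k_m$ for all $m$, with a fixed $\gamma$. We use four operators:

- $P_ky$ is piecewise constant and equals the mean of $y$ on each $I_m$.
- $\Pi_ky$ is piecewise constant and equals the midpoint value of $y$ on each $I_m$.
- $i_ky$ is the piecewise linear interpolant at the nodes $t_m$.
- $\pi_ky$ is the piecewise linear interpolant at the midpoints, extended linearly to the first and last half intervals.

On $H^1(I)$ we define the norm
$$\omega_k(y):=\inf\big\{k^2\|y_1\|_{H^2}+k\|y_2\|_{H^1}:\ y=y_1+y_2\big\}.$$
The standard first and second order interpolation estimates (cf. [9, Lemma 5.6]) give

$$|y-\pi_ky|_I+|y-i_ky|_I+|P_ky-\Pi_ky|_I\le C\omega_k(y).\tag{3.1}$$

For piecewise constant $p$, a direct computation shows

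$$c|p|_I\le|\pi_kp|_I\le C|p|_I,\qquad\|\pi_kp\|_\infty\le3\|p\|_\infty.\tag{3.2}$$

### 3.2. Discretization in space.

Let $V_h\subset V$ be the space of (bi-/tri-)linear elements on a quasi-uniform mesh. Let $A_h$ be the discrete counterpart of $A$, and let $P_h\colon V^*\to V_h$ be the $L^2$ projection. The spectrum of $A_h$ lies in $[\underline\lambda,Ch^{-2}]$. The usual elliptic error estimates [14] and interpolation yield

$$\|(A^{-1}-A_h^{-1}P_h)v\|_b\le Ch^{2-a-b}\|v\|_{-a},\qquad a,b\in[0,1].\tag{3.3}$$

Moreover,

$$\|A_h^{r/2}P_hv\|\le C\|v\|_r,\qquad r\in[-1,2].\tag{3.4}$$

This is immediate for $r=-1$. For $r=2$ it follows from (3.3) and $\|A_h\|\le Ch^{-2}$, and for the other $r$ by interpolation.

### 3.3. The discrete controls.

The discrete state $u_{kh}(q)$ is continuous and piecewise linear in time, has values in $V_h$, and satisfies
$$\partial_tu_{kh}+A_hP_ku_{kh}=P_hP_k(f+Gq),\qquad u_{kh}|_{t=0}=P_hu_0.$$
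Let $S_{kh}$ be the linear part of $q\mapsto u_{kh}(q)$, and let $w_{kh}(q)=S_{kh}^*(u_{kh}(q)-\hat u)$. This piecewise constant function is denoted by $G^*z_{kh}(q)$ in [9]. The minimizer of $J(q,u_{kh}(q))$ subject to (1.1c) and the postprocessed control of [9] are given by

$$\bar q_{kh}=P_{\rm ad}\big(-\alpha^{-1}w_{kh}(\bar q_{kh})\big),\qquad\tilde q_{kh}=P_{\rm ad}\big(-\alpha^{-1}\pi_kw_{kh}(\bar q_{kh})\big).\tag{3.5}$$

The *midpoint variant* minimizes $J(q,P_ku_{kh}(q))$ instead. Its controls $\bar q^\circ_{kh}$ and $\tilde q^\circ_{kh}$ are given by (3.5) with $w^\circ_{kh}(q)=S_{kh}^*P_k(u_{kh}(q)-\hat u)$ in place of $w_{kh}(q)$. We write $w_h$ and $\bar q_h$ for the problem that is discretized in space only.

We allow $h=0$, which means $A_h=A$ and $\bar q_h=\bar q$. All equations are then read coefficientwise in the eigenbasis of $A$. If $h=0$ and $u_0\notin H$, the discrete cost contains an infinite term independent of $q$, and (3.5) serves as the definition.

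## 4. Stability estimates.

For $\lambda\ge\underline\lambda$, $a\in\mathbb R$, and $F\in L^2(I)$, consider the scalar equations

$$v'+\lambda v=F,\qquad v_k'+\lambda P_kv_k=P_kF,\qquad v(0)=v_k(0)=a,\tag{4.1}$$

with $v_k$ continuous and piecewise linear. The nodal values satisfy

$$v_k(t_m)=r_mv_k(t_{m-1})+\frac1{1+k_m\lambda/2}\int_{I_m}F\,dt,\qquad r_m=\frac{1-k_m\lambda/2}{1+k_m\lambda/2}.\tag{4.2}$$

For $a=0$ we write $v=LF$ and $v_k=L_kF$. Given a scalar target $\hat v$, we define the adjoint states

$$y=L^*(v-\hat v),\qquad y_k=L_k^*(v_k-\hat v),\qquad y_k^\circ=L_k^*P_k(v_k-\hat v).\tag{4.3}$$

Let $(\lambda_j,e_j)$ be the orthonormal eigenpairs of $A_h$, and put
$$G_j=G^*e_j\in\mathbb R^D,\quad a_j=(u_0,e_j),\quad f_j=(f,e_j),\quad\hat u_j=(\hat u,e_j).$$
If the index $j$ refers to the data $(\lambda,a,F,\hat v)=(\lambda_j,a_j,f_j+G_j\cdot q,\hat u_j)$, then

$$w_h(q)=\sum_jG_jy_j,\qquad w_{kh}(q)=\sum_jG_jy_{k,j},\qquad w^\circ_{kh}(q)=\sum_jG_jy^\circ_{k,j}.\tag{4.4}$$

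In all scalar estimates the constants are independent of $\lambda$. We abbreviate
$$\kappa=\min\{k,(k\lambda)^{-1}\},\qquad N=\lambda|a|+\|F\|_{H^1},\qquad[\varphi]=|\varphi'|_I+\lambda^{1/2}|\varphi(T)|.$$

**Lemma 4.1.** *For $x=L_kp$ it holds that*

$$\max\big\{|x'|_I,\ \lambda|P_kx|_I,\ \lambda^{1/2}\|x\|_\infty\big\}\le|p|_I,\tag{4.5}$$

$$|x-P_kx|_I\le C\kappa|p|_I,\qquad|x|_I\le C\lambda^{-1/2}\|p\|_{L^1}.\tag{4.6}$$

*Estimate (4.5), without $P_k$, also holds for $x=Lp$ and $x=L^*p$.*

*Proof.* Squaring the discrete equation in (4.1) and integrating gives

$$\int_0^{t_m}\big\{(v_k')^2+\lambda^2(P_kv_k)^2\big\}\,dt+\lambda v_k(t_m)^2=\int_0^{t_m}(P_kF)^2\,dt+\lambda a^2.\tag{4.7}$$

This proves (4.5), and the same argument applies to $L$ and $L^*$.

We have $|x-P_kx|_I\le k|x'|_I$. By (4.2) and $|r_m|\le1$, we also have $\|x\|_\infty\le2\gamma(k\lambda)^{-1}\|p\|_{L^1}$. These two bounds give the first part of (4.6).

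For the second part, it suffices by superposition to take $p$ supported in one $I_m$, with integral one. Then $x=0$ before $t_{m-1}$ and $0<x(t_m)\le2\gamma/(1+k\lambda)$. Identity (4.7), started at $t_m$, yields
$$|x|_I^2\le x(t_m)^2\big(k+\lambda^{-1}+k^2\lambda\big)\le4\gamma^2\lambda^{-1}.\qquad∎$$

**Lemma 4.2.** *For $F\in H^1(I)$, the solutions of (4.1) satisfy*
$$|v'|_I+|v_k'|_I+\lambda^{1/2}\big(\|v\|_\infty+\|v_k\|_\infty\big)\le C\lambda^{-1/2}N.$$

*Proof.* We multiply by $v_k'$ and integrate the right-hand side by parts:
$$\int_0^{t_m}(v_k')^2dt+\frac\lambda2v_k(t_m)^2=\frac\lambda2a^2+\int_0^{t_m}Fv_k'\,dt\le CN\|v_k\|_\infty.$$
Maximizing over $m$ gives $\lambda\|v_k\|_\infty\le CN$, and then the bound for $v_k'$ follows. The proof for $v$ is the same. ∎

**Corollary 4.3.** *Let $g_i\in V^*$. Then $\|S_{kh}p\|_I\le C\|p\|_{L^1}$. The linear part $\mathcal H$ of $w_{kh}$ or of $w^\circ_{kh}$ is symmetric and positive semidefinite, and it satisfies $\mathcal H=\mathcal HP_k$ and $\|\mathcal Hp\|_\infty\le C\|p\|_{L^1}$.*

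*Proof.* The first claim follows from (4.6) and $\sum_j|G_j|^2/\lambda_j\le C$. The rest follows by duality, since $\mathcal H$ equals $S_{kh}^*S_{kh}$ or $S_{kh}^*P_kS_{kh}$. ∎

## 5. Analysis of the discretization error for auxiliary equations.

### 5.1. The temporal error.

**Lemma 5.1.** *For $\varphi\in H^1(I)$ it holds that*
$$|\langle v-v_k,\varphi\rangle_I|\le\big\{k\lambda^{-1}|F-P_kF|_I+k^2|v_k'|_I\big\}[\varphi].$$

*Proof.* We have $v_k-v=Ld$ with $d=P_kF-F+\lambda(v_k-P_kv_k)$. Since $d$ has mean zero on each $I_m$, its primitive $d_1(t)=\int_0^td$ satisfies $|d_1|_I\le k|d|_I$. The primitive of $v_k-v$ is $E=Ld_1$. By (4.5),
$$|\langle v_k-v,\varphi\rangle_I|=|E(T)\varphi(T)-\langle E,\varphi'\rangle_I|\le k\lambda^{-1}|d|_I\,[\varphi].\qquad∎$$

The next lemma involves the weights
$$\mu_\Lambda(\lambda):=\lambda^{-1/2}\min\{1,\Lambda/\lambda\}.$$
The cutoff $\Lambda$ is $1/k$ for the midpoint variant, but $1/k^2$ for the original scheme.

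**Lemma 5.2.** *For $F,\hat v\in H^1(I)$, the functions (4.3) satisfy*

$$\omega_k(y)+|P_ky-y_k^\circ|_I\le Ck^2\big\{\mu_{1/k}(\lambda)N+[\hat v]\big\},\tag{5.1}$$

$$|y_k-y_k^\circ|_I\le Ck^2\big\{\mu_{1/k^2}(\lambda)N+[\hat v]\big\}.\tag{5.2}$$

*Proof.* (i) From $(L^*\varphi)'=L^*\varphi'-\varphi(T)e^{-\lambda(T-t)}$ and (4.5) we get

$$\|L^*\varphi\|_{H^2}+\lambda\|L^*\varphi\|_{H^1}\le C[\varphi].\tag{5.3}$$

Lemma 4.2 gives $[v]\le C\lambda^{-1/2}N$, and the bound for $\omega_k(y)$ follows.

(ii) In the remaining steps, let $p$ be piecewise constant with $|p|_I=1$, and put $x=Lp$, $x_k=L_kp$. Then

$$\langle y_k-y_k^\circ,p\rangle_I=\langle(1-P_k)(v_k-\hat v),\,x_k-P_kx_k\rangle_I.\tag{5.4}$$

By (4.6) and Lemma 4.2, this is at most $Ck\kappa\{\lambda^{-1/2}N+|\hat v'|_I\}$. This proves (5.2).

(iii) We apply Lemma 5.1 to both terms of
$$\langle y-y_k,p\rangle_I=\langle v-v_k,x_k\rangle_I+\langle v-\hat v,x-x_k\rangle_I.$$
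Since $[x_k]\le2$ and $p=P_kp$, their sum is at most $Ck^2\{\lambda^{-1/2}N+[\hat v]\}$. Together with (5.2), this proves (5.1) if $k\lambda\le1$ or $N=0$.

(iv) By linearity, only the case $k\lambda>1$, $\hat v=0$ remains. The equations for $v_k$ and $x_k$ give
$$\lambda^2\langle y_k^\circ,p\rangle_I=\langle P_kF-v_k',\lambda P_kx_k\rangle_I=\langle F,p\rangle_I-\langle F,x_k'\rangle_I-\langle v_k',\lambda P_kx_k\rangle_I.$$
Integration by parts shows $|\langle F,x_k'\rangle_I|\le C\|F\|_{H^1}\|x_k\|_\infty$. Hence the last two terms are bounded by $C\lambda^{-1/2}N$. The same computation applies to $\lambda^2\langle y,p\rangle_I$, with the same leading term. Therefore
$$|P_ky-y_k^\circ|_I\le C\lambda^{-5/2}N\le Ck^2\mu_{1/k}(\lambda)N.\qquad∎$$

### 5.2. The resonance.

For the data $a=1$, $F=\hat v=0$, we denote $v_k$ by $v_k^0$ and set $\zeta^\circ=y_k^\circ$ and $\zeta=y_k-y_k^\circ$. By (4.5), (4.7), and (5.2),

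$$|\zeta^\circ|_I\le\lambda^{-3/2},\qquad|\zeta|_I\le Ck^2\lambda^{1/2}.\tag{5.5}$$

The corresponding exact adjoint state also satisfies $|y|_I\le\lambda^{-3/2}$. We now show that $\zeta$ can be much larger, and that its sign pattern is the same for all high modes. Let $\chi_k=(-1)^m$ on $I_m$.

**Lemma 5.3.** *If $k\lambda\ge4\gamma$, then*
$$\chi_k(t)\zeta(t)\ge\frac c{k\lambda}\big(\min\{T,k^2\lambda\}-t\big)_+\qquad\text{for all }t\in I.$$
*If in addition $k^2\lambda\le T$, then $|\zeta|_I\ge ck^2\lambda^{1/2}$.*

*Proof.* Let $v_m=v_k^0(t_m)=r_1\cdots r_m$. Since $k_m\lambda\ge4$, we have $-1<r_m<0$. Thus $v_m$ has the sign $(-1)^m$, and $|v_m|\le1$ decreases with $m$.

By the definition of $L_k^*$, every continuous piecewise linear $\psi$ with $\psi(0)=0$ satisfies
$$\langle\psi'+\lambda\psi,\zeta\rangle_I=\langle\psi,v_k^0-P_kv_k^0\rangle_I.$$
We insert the hat function at $t_m$. With $Z_m=(1+k_m\lambda/2)\,\zeta|_{I_m}$, we find
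$$Z_m=r_{m+1}Z_{m+1}+\frac{k_m}{12}(v_m-v_{m-1})+\frac{k_{m+1}}{12}(v_m-v_{m+1}),$$
where the terms with index $M+1$ are omitted. Both source terms have the sign $(-1)^m$, so
$$(-1)^mZ_m\ge|r_{m+1}|(-1)^{m+1}Z_{m+1}+\frac{k_m}6|v_m|.$$
Backward induction gives
$$(-1)^mZ_m\ge\frac1{6|v_m|}\sum_{i\ge m}k_iv_i^2\ge\frac16\sum_{i\ge m}k_iv_i^2.$$

For $0\le x\le\frac12$ we have $(1-x)/(1+x)\ge e^{-3x}$. With $x=2/(k_m\lambda)$, this gives
$$|v_i|\ge\exp\big(-6\gamma^2t_i/(k^2\lambda)\big).$$
If $t_{i-1}<k^2\lambda$, then $t_i\le2k^2\lambda$, and hence $|v_i|\ge e^{-12\gamma^2}$. Since $1+k_m\lambda/2\le k\lambda$, the first assertion follows. The second follows by integration. ∎

For general data, the amplitude of the resonance is determined by $v'(0)=F(0)-\lambda a$.

**Lemma 5.4.** *For $\hat v=0$ and $F\in H^1(I)$ it holds that*
$$\big|y_k-y_k^\circ-\big(a-F(0)/\lambda\big)\zeta\big|_I\le C\big\{k\kappa\lambda^{-1}|F'|_I+\kappa^2|F-i_kF|_I\big\}.$$

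*Proof.* Since $(i_kF)'=P_kF'$, substitution into (4.1) shows
$$v_k=\big(a-F(0)/\lambda\big)v_k^0+\lambda^{-1}i_kF+L_k\big(F-i_kF-\lambda^{-1}F'\big).$$
We insert this into (5.4) and use (4.6), $\kappa\le k$, and $|(1-P_k)i_kF|_I\le k|F'|_I$. ∎

### 5.3. The spatial error.

We use the standard resolvent technique; cf. [14]. The operator $E_h(\xi)=(\xi+A)^{-1}-(\xi+A_h)^{-1}P_h$ factorizes as
$$E_h(\xi)=\big\{1-P_h+A_h(\xi+A_h)^{-1}P_h\big\}\,E_h(0)\,A(\xi+A)^{-1}.$$
Let $\Gamma$ consist of the rays $\underline\lambda/2+re^{\pm i\pi/4}$, $r\ge0$. If $\operatorname{Re}\xi\ge0$ or $-\xi\in\Gamma$, then $\lambda\le C|\xi+\lambda|$ for all $\lambda\ge\underline\lambda$. For these $\xi$, the right factor is uniformly bounded on every $\dot H^r$. By (3.4), the left factor is uniformly bounded on $H$ and on $V$. Hence (3.3) implies

$$\|E_h(\xi)v\|_b\le Ch^{2-a-b}\|v\|_{-a},\qquad a,b\in[0,1].\tag{5.6}$$

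**Lemma 5.5.** *Under Assumption 1, $|\bar q-\bar q_h|_I\le Ch^{2-s^--\sigma^-}$.*

*Proof.* The optimality conditions and the monotonicity of $w_h$ give
$$\alpha|\bar q-\bar q_h|_I\le|w(\bar q)-w_h(\bar q)|_I.$$
So it suffices to bound the error of the adjoint state in $L^2(I,\dot H^{\sigma^-})$.

Let $\mathcal L$ be the solution operator of the heat equation with zero initial value, and let $\mathcal L_h$ be its spatial discretization. Then
$$z(\bar q)=\tfrac12A^{-1}\big(e^{-tA}-e^{-(2T-t)A}\big)u_0+\mathcal L^*\big(\mathcal L(f+G\bar q)-\hat u\big),$$
and the analogous formula holds for the spatially discrete adjoint state.

In the first term, we write $A^{-1}e^{-tA}$ as the Cauchy integral of $\xi^{-1}e^{-t\xi}(\xi-A)^{-1}$ over $\Gamma$. By (5.6), the error of this term in $\dot H^{\sigma^-}$ is at most $Ch^{2-s^--\sigma^-}(1+|\ln t|)$, which is square integrable.

By Plancherel's theorem, (5.6) carries over to $\mathcal L-\mathcal L_h$ and $\mathcal L^*-\mathcal L_h^*$ as maps from $L^2(I,\dot H^{-a})$ to $L^2(I,\dot H^b)$. The error of the second term is
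$$(\mathcal L^*-\mathcal L_h^*)\big(\mathcal L(f+G\bar q)-\hat u\big)+\mathcal L_h^*(\mathcal L-\mathcal L_h)(f+G\bar q).$$
We take $(a,b)=(0,\sigma^-)$ in the first summand and $(a,b)=(\sigma^-,0)$ in the second. Since $\mathcal L_h^*\colon L^2(I,H)\to L^2(I,V)$ is uniformly bounded, both are $\mathcal O(h^{2-\sigma^-})$. ∎

## 6. Error analysis for the optimal control problem.

We now state the main results, with $\rho$ as in (1.3). They are proved in the two subsections below.

**Theorem 6.1.** *Under Assumption 1, for all $h\ge0$,*
$$|\bar q-\tilde q_{kh}|_I\le C\big\{k^2(k+h)^{-\rho}+h^{2-s^--\sigma^-}\big\},$$
$$|\bar q-\tilde q^\circ_{kh}|_I\le C\big\{k^{2-\rho/2}+h^{2-s^--\sigma^-}\big\}.$$

**Theorem 6.2.** *Let $s,\sigma\in[-1,1]$ and $|s+\sigma|\le1$, so that $\rho=1-s-\sigma$. Let $D=1$, $q^a<0<q^b$, and $f=\hat u=0$. There are $c,c_0>0$ with the following property. For every discretization as in section 3 with $h\ge0$ and $(k+h)^2\le c_0k$, there exist $u_0,g_1\in V$ with $\|u_0\|_s\le1$ and $\|g_1\|_\sigma\le1$ such that*
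$$|\bar q-\tilde q_{kh}|_I\ge c\,k^2(k+h)^{-\rho}.$$

In the excluded range $(k+h)^2>c_0k$, the term $k^2(k+h)^{-\rho}$ is $\mathcal O(k^2+h^2)$ and causes no loss.

### 6.1. The upper bound.

The following lemma replaces the assumption on the active sets. It rests on the known fact that truncating an $H^2$ function gives a function whose derivative has bounded variation [12]. Bounded variation of $\bar q'$ is also the hypothesis used for ordinary differential equations in [4].

**Lemma 6.3.** *For $y\in H^1(I,\mathbb R^D)$ and $q=P_{\rm ad}y$, it holds that $\|P_kq-\Pi_kq\|_{L^1}\le C\omega_k(y)$.*

*Proof.* We may take $D=1$. First let $y\in H^2(I)$. If $\phi$ is smooth and convex with $0\le\phi'\le1$, then $(\phi(y))''\ge-|y''|$. Hence
$$\|(\phi(y))''\|_{L^1}\le2\|y'\|_\infty+2\|y''\|_{L^1}.$$
We approximate the two positive parts in $q=q^a+(y-q^a)_+-(y-q^b)_+$ by such functions and obtain $\operatorname{Var}(q')\le C\|y\|_{H^2}$. The error of the midpoint rule on $I_m$ is at most $k_m^2$ times the variation of $q'$ in the interior of $I_m$. Thus
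$$\|P_kq-\Pi_kq\|_{L^1}\le Ck^2\|y\|_{H^2}.$$

In general, take a nearly optimal splitting $y=y_1+y_2$ in the definition of $\omega_k$. Extend $y_2$ to $\mathbb R$, mollify it at the scale $k$, and add $y_1$. The resulting function $\tilde y$ satisfies
$$k^2\|\tilde y\|_{H^2}+|y-\tilde y|_I+k|(y-\tilde y)'|_I\le C\omega_k(y),$$
and so $|\Pi_k(y-\tilde y)|_I\le C\omega_k(y)$ as well. Since $P_{\rm ad}$ is pointwise nonexpansive, the claim follows from the first case applied to $\tilde y$. ∎

In the rest of this subsection, $\bar w_h=w_h(\bar q_h)$, and $(W,\Lambda)$ stands for either $(w_{kh},(k+h)^{-2})$ or $(w^\circ_{kh},k^{-1})$.

**Lemma 6.4.** *Under Assumption 1,*
$$\omega_k(\bar w_h)+|P_k\bar w_h-W(\bar q_h)|_I\le Ck^2\Lambda^{\rho/2}.$$

*Proof.* All sums below are bounded by means of the Cauchy–Schwarz inequality and (3.4). By (4.4), (4.5), and $s+\sigma\ge-1$,
$$|\bar w_h'|_I\le\sum_j|G_j|\big\{\lambda_j^{-1/2}|a_j|+\lambda_j^{-1}|f_j+G_j\cdot\bar q_h|_I+|\hat u_j|_I\big\}\le C.$$
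The projection formula then gives $\|\bar q_h\|_{H^1}\le C$. Consequently,
$$N_j\le\lambda_j|a_j|+\|f_j\|_{H^1}+C|G_j|.$$
Since $1-\rho\le s+\sigma$, $\sigma\ge-1$, and $-(1+\rho)/2\le\sigma$, we obtain
$$\sum_j|G_j|N_j\lambda_j^{-(1+\rho)/2}+\sum_j|G_j|[\hat u_j]\le C.$$

Since $0\le\rho\le2$, we have $\mu_\Lambda(\lambda)\le\Lambda^{\rho/2}\lambda^{-(1+\rho)/2}$. Since $\lambda_j\le Ch^{-2}$, we also have
$$\mu_{1/k}(\lambda_j)\le C\mu_{1/k^2}(\lambda_j)\le C\mu_{(k+h)^{-2}}(\lambda_j).$$
The assertion now follows from (4.4) and Lemma 5.2. ∎

*Proof of Theorem 6.1.* Following [10, 9], we compare with the midpoint interpolant. Let $q_k=P_{\rm ad}(-\alpha^{-1}W(q_k))$ be the discrete control, and put
$$\delta=q_k-\Pi_k\bar q_h,\qquad d=\Pi_k\bar w_h-W(\bar q_h)+\mathcal H(P_k\bar q_h-\Pi_k\bar q_h).$$
By (3.1), Corollary 4.3, and Lemmas 6.3 and 6.4, we have $|d|_I\le Ck^2\Lambda^{\rho/2}$. Moreover,
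$$\Pi_k\bar w_h-W(q_k)=d-\mathcal H\delta.$$

Since $\Pi_k\bar q_h=P_{\rm ad}(-\alpha^{-1}\Pi_k\bar w_h)$, the variational inequalities for the two projections give
$$\alpha|\delta|_I^2\le\langle d-\mathcal H\delta,\delta\rangle_I\le|d|_I|\delta|_I.$$
Hence $|\Pi_k\bar w_h-W(q_k)|_I\le C|d|_I$. By (3.1), (3.2), and $\pi_k\Pi_k=\pi_k$,
$$|\bar w_h-\pi_kW(q_k)|_I\le Ck^2\Lambda^{\rho/2}.$$
The nonexpansiveness of $P_{\rm ad}$ and Lemma 5.5 complete the proof. ∎

### 6.2. The lower bound.

*Proof of Theorem 6.2.* (i) *Choice of the data.* By Weyl's law, the ratios of consecutive eigenvalues of $A$ are bounded. For small $c_0$, we can therefore choose an eigenvalue $\lambda$ of $A$ that is comparable to $(k+h)^{-2}$ and small enough that
$$2k^2\lambda\le T,\qquad\|A^{-1}-A_h^{-1}P_h\|_{H\to H}\le\frac1{2\lambda};$$
see (3.3). Both operators in this difference are self-adjoint. Hence $A_h$ has an eigenvalue $\Lambda\in[\frac23\lambda,2\lambda]$. Note that $k^2\Lambda\le T$ and $k\Lambda\ge c/c_0$.

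A normalized eigenfunction $e$ for $\Lambda$ satisfies $\|e\|_1=\Lambda^{1/2}$ and, by (3.3), $\|e\|_{-2}\le C\Lambda^{-1}$. Thus $\|e\|_r\le C\Lambda^{r/2}$ for $r\in[-2,1]$. We set
$$u_0=\varepsilon\Lambda^{-s/2}e,\qquad g_1=\varepsilon\Lambda^{-\sigma/2}e,\qquad\beta=\varepsilon^2\Lambda^{(\rho-1)/2}.$$
For a small fixed $\varepsilon>0$, the required bounds on the norms hold.

(ii) *The exact control.* We test the optimality condition with the admissible control $0$. The bound $|y|_I\le\lambda^{-3/2}$ noted after (5.5) then gives
$$\alpha|\bar q|_I\le|w(0)|_I\le\|g_1\|_{-3/2}\|u_0\|_{-3/2}\le C\beta\Lambda^{-3/2}.$$

(iii) *The discrete control.* We have $w_{kh}(0)=\beta L_k^*v_k^0=\beta(\zeta^\circ+\zeta)$, evaluated at the eigenvalue $\Lambda$. The dual form of the second estimate in (4.6) gives
$$\|w_{kh}(0)\|_\infty\le C\beta\Lambda^{-1/2}\le C\varepsilon^2.$$
By Corollary 4.3, the solution of $(\alpha+\mathcal H)q=-w_{kh}(0)$ satisfies $\|q\|_\infty\le C\varepsilon^2$. For small $\varepsilon$, both $q$ and $\pi_kq$ are therefore admissible, so $\bar q_{kh}=q$ and $\tilde q_{kh}=\pi_kq$.

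By (3.2), the boundedness of $\mathcal H$, Lemma 5.3, and (5.5),
$$|\tilde q_{kh}|_I\ge c|w_{kh}(0)|_I\ge\beta\big(ck^2\Lambda^{1/2}-C\Lambda^{-3/2}\big).$$
Together with (ii), this yields
$$|\bar q-\tilde q_{kh}|_I\ge\varepsilon^2k^2\Lambda^{\rho/2}\big(c-C(k\Lambda)^{-2}\big).$$
For small $c_0$, the last factor is at least $c/2$. ∎

## 7. Examples.

In this section the data do not depend on the grids. Throughout, $D=1$ and $g=g_1$.

Choose orthonormal eigenpairs $(\nu_l,\phi_l)$, $l\ge0$, of $A$ with $\nu_0=\underline\lambda$ and $2\le\nu_{l+1}/\nu_l\le C$. The function
$$\psi_r:=\sum_{l\ge0}\nu_l^{-r/2}\phi_l$$
belongs to $\dot H^{r'}$ for every $r'<r$. We also admit actuators $g\in\dot H^{-2}$. For these, (4.5) shows that the state still lies in $L^2(I,H)$, and (4.4) remains valid.

### 7.1. Exact orders for fixed data.

**Proposition 7.1.** *Consider the problem without (1.1c), with $f=0$, $u_0\in V^*$, and $h\ge0$. Suppose that $\sum_j|G_j|[\hat u_j]\le B$ and that, for some $\rho\in(0,2)$ and all $\Lambda>0$,*

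$$\sum_{\lambda_j\le\Lambda}G_j^2\le B\Lambda,\qquad\sum_{\lambda_j\le\Lambda}|G_j|\big(\lambda_j|a_j|+|G_j|\big)\le B\Lambda^{(1+\rho)/2}.\tag{7.1}$$

*Then $\|\bar q_h\|_{H^1}\le C$ and*
$$|\bar q_h-\tilde q_{kh}|_I\le Ck^{2-\rho},\qquad|\bar q_h-\tilde q^\circ_{kh}|_I\le Ck^{2-\rho/2}.$$
*Put $b_j=G_j(\lambda_ja_j-\bar q_h(0)G_j)$. If the $b_j$ with $k\lambda_j\ge4\gamma$ are all nonnegative or all nonpositive, then*

$$|\bar q_h-\tilde q_{kh}|_I\ge\frac ck\sum_{k^2\lambda_j\ge T}\frac{|b_j|}{\lambda_j^2}-Ck^{2-\rho/2}.\tag{7.2}$$

*The constants depend on $u_0,g,\hat u$ only through $B$ and $\rho$.*

*Proof.* All sums are estimated by splitting the spectrum dyadically and using (7.1).

(i) *Regularity.* We have
$$\|w_h(0)\|_{H^1}\le C\sum_j|G_j|\big(\lambda_j^{-1/2}|a_j|+|\hat u_j|_I\big)\le C,\qquad\alpha|\bar q_h|_I\le|w_h(0)|_I.$$
By (4.5), Lemma 4.2, and (5.3), the norms of $L^*L$ as a map $L^2\to L^2$, $L^2\to H^1$, and $H^1\to H^1$ are at most $\lambda^{-2}$, $C\lambda^{-1}$, and $C\lambda^{-3/2}$. By interpolation, its norms as a map $L^2\to H^{1/2}$ and $H^{1/2}\to H^1$ are at most $C\lambda^{-5/4}$. Since $\sum_jG_j^2\lambda_j^{-5/4}\le C$, two applications of
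$$\alpha\bar q_h=-w_h(0)-\sum_jG_j^2(L^*L)_j\,\bar q_h$$
give $\|\bar q_h\|_{H^1}\le C\|w_h(0)\|_{H^1}\le C$.

(ii) *Consistency.* It follows that $\sum_j|G_j|N_j\mu_\Lambda(\lambda_j)\le C\Lambda^{\rho/2}$. Let $\bar w_h=-\alpha\bar q_h$ and $d=w_{kh}(\bar q_h)-P_k\bar w_h$. Lemma 5.2 yields

$$\omega_k(\bar q_h)+|w^\circ_{kh}(\bar q_h)-P_k\bar w_h|_I\le Ck^{2-\rho/2},\qquad|d|_I\le Ck^{2-\rho}.\tag{7.3}$$

(iii) *Stability.* The first condition in (7.1) gives

$$\sum_jG_j^2\big(\lambda_j^{-2}+\kappa_j^2\big)\le C,\qquad\sum_jG_j^2\,k\kappa_j\lambda_j^{-1}\le Ck^2(1+|\ln k|).\tag{7.4}$$

By (4.5) and (4.6), $\mathcal H$ is therefore uniformly bounded on $L^2(I)$. The optimality conditions imply
$$(\alpha+\mathcal H)(\bar q_{kh}-P_k\bar q_h)=-d,$$
and we have
$$\tilde q_{kh}-\bar q_h=\pi_k(\bar q_{kh}-P_k\bar q_h)+(\pi_kP_k\bar q_h-\bar q_h).$$
By (3.1), (3.2), and (7.3),

$$c|d|_I-Ck^{2-\rho/2}\le|\bar q_h-\tilde q_{kh}|_I\le C|d|_I+Ck^{2-\rho/2}.\tag{7.5}$$

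The same argument applies to the midpoint variant. This proves the upper bounds.

(iv) *Resonance.* By (5.2), the target contributes $\mathcal O(k^2)$ to $w_{kh}-w^\circ_{kh}$. Lemma 5.4, (3.1), (7.3), and (7.4) then give
$$\Big|d-\sum_jb_j\lambda_j^{-1}\zeta_j\Big|_I\le Ck^{2-\rho/2}.$$
By (5.5), the modes with $k\lambda_j<4\gamma$ also contribute at most $Ck^{2-\rho/2}$. By Lemma 5.3, all other terms have the same sign at each $t$. Those with $k^2\lambda_j\ge T$ have modulus at least $c(T-t)|b_j|/(k\lambda_j^2)$. Now (7.5) implies (7.2). ∎

*Remark 7.2.* (a) Suppose that $u_0=0$ and $(g,\phi_0)\neq0$, and that (7.1) holds for $h=0$. Then the linear functional $\hat u\mapsto\bar q(0)$ does not vanish on all targets $\eta(t)\phi_0$ with $\eta\in C_c^\infty(I)$.

To see this, let $q=T-t$. The function $\alpha q+\sum_jG_j^2(L^*L)_jq$ lies in $H^1(I)$ and vanishes at $T$. It therefore equals $(g,\phi_0)L^*\eta$, with $\lambda=\underline\lambda$, for some $\eta\in L^2(I)$. This means that $q$ is optimal for $\hat u=\eta\phi_0$. By step (i), $\bar q(0)$ depends continuously on $\eta\in L^2(I)$, so the claim follows by density.

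(b) If $\bar q\in H^1(I)$ and $|\bar q-\tilde q_{kh}|_I=o(k^{1/2})$, then an inverse estimate for $\tilde q_{kh}-\pi_k\bar q$ shows that $\tilde q_{kh}$ and $\bar q_{kh}$ converge uniformly. Bounds (1.1c) that $\bar q$ satisfies strictly on $\bar I$ then change nothing for small $k$.

**Theorem 7.3.** *Consider the problem without (1.1c), with $f=0$ and $h=0$, in one of the following cases:*

(i) *$u_0=\psi_s$, $g=\psi_\sigma$, and $\hat u=0$, where $\sigma>-1$, $-1<s<2+\sigma$, and $|s+\sigma|<1$. Put $p=1+s+\sigma$.*

(ii) *$u_0=0$, $g=\psi_\sigma$ with $-1<\sigma<-\frac12$, and $\hat u=\eta\phi_0$ with $\eta\in C_c^\infty(I)$ such that $\bar q(0)\ne0$. Put $p=3+2\sigma$.*

*Then $ck^p\le|\bar q-\tilde q_{k0}|_I\le Ck^p$ for all sufficiently small $k$.*

*Proof.* Condition (7.1) holds with $\rho=2-p$. In both cases, the coefficients $b_j$ vanish except at the modes $\phi_l$. There, for large $l$, they have one sign and modulus comparable to $\nu_l^{(1+\rho)/2}$. In (7.2), the first $\nu_l\ge T/k^2$ contributes at least $ck^{2-\rho}$, which dominates $Ck^{2-\rho/2}$. ∎

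*Remark 7.4.* For every pair $(s,\sigma)$ in Assumption 1, the order $2-\rho$ of Theorem 6.1 for $h=0$ is the best that holds uniformly on bounded sets of data. To see this, let $q^a<0<q^b$.

If $\rho>0$ and $s\le1$, this is Theorem 6.2. If $\rho>0$ and $s>1$, then $\rho\le1$. We apply Theorem 7.3 with slightly larger indices, scale $u_0$ and $\hat u$ so that the bounds are inactive, and use Remark 7.2(b).

If $\rho=0$, take $g=\phi_0$, $u_0=\varepsilon\phi_0$ with small $\varepsilon>0$, and $f=\hat u=0$. Then $\bar q''=(\underline\lambda^2+\alpha^{-1})\bar q\not\equiv0$. No piecewise linear function with $\mathcal O(1/k)$ pieces approximates this $\bar q$ to within $o(k^2)$.

### 7.2. A point actuator.

**Theorem 7.5.** *Let $n=2$, $x_0\in\Omega$, $g=\delta_{x_0}$, and $u_0=f=0$. Let $\hat u\in H_0^1(I,\dot H^2)$ be such that the unconstrained optimal control satisfies $\bar q(0)\ne0$; this excludes only a closed hyperplane. Let the bounds (1.1c) be absent or strictly satisfied by $\bar q$ on $\bar I$. Then there is $c_0>0$ such that, for $k\le c_0$ and $0\le h\le c_0k$,*
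$$ck\le|\bar q-\tilde q_{kh}|_I\le Ck,\qquad\text{whereas}\qquad|\bar q-\tilde q^\circ_{kh}|_I\le C\big(k^{3/2}+h\big).$$

*Proof.* (i) Let $\operatorname{Re}\xi\ge0$ and $\varphi\in H$. We have $\|(\xi+A)^{-1}\varphi\|_{H^2(\Omega)}\le C\|\varphi\|$. Inserting the nodal interpolant of this function and using an inverse estimate and (5.6), we obtain $\|E_h(\xi)\varphi\|_{L^\infty(\Omega)}\le Ch\|\varphi\|$. By duality,

$$\|E_h(\xi)\delta_{x_0}\|\le Ch.\tag{7.6}$$

By Plancherel's theorem, the continuous and the spatially discrete control-to-state maps differ by at most $Ch$ in norm. Hence, for the unconstrained problems, $|\bar q-\bar q_h|_I\le Ch$.

(ii) For $\Lambda\ge\underline\lambda$, let $\Phi_h(\Lambda)=\sum_jG_j^2(\Lambda+\lambda_j)^{-2}$. The quantity
$$\Phi_0(\Lambda)^{1/2}=\sup_{0\ne v\in\dot H^2}\frac{|v(x_0)|}{\|(\Lambda+A)v\|}$$
is comparable to $\Lambda^{-1/2}$. The upper bound follows from Agmon's inequality $\|v\|_{L^\infty(\Omega)}^2\le C\|v\|\|Av\|$, and the lower bound from a bump function of width $c\Lambda^{-1/2}$.

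By (7.6), $|\Phi_h^{1/2}-\Phi_0^{1/2}|\le Ch$. Therefore
$$\sum_{\lambda_j\le\Lambda}G_j^2\le4\Lambda^2\Phi_h(\Lambda)\le C\Lambda$$
for $\Lambda\le Ch^{-2}$, and thus for all $\Lambda$. So (7.1) holds with $\rho=1$, uniformly in $h$. Moreover, $\sum_j|G_j|[\hat u_j]\le C\|\partial_t\hat u\|_{L^2(I,\dot H^2)}$ by (3.4) and $\hat u(T)=0$.

Proposition 7.1 now gives the upper bounds. It also gives $\|\bar q_h\|_{H^1}\le C$, so $\bar q_h(0)\to\bar q(0)$ as $h\to0$. Together with Remark 7.2(a), it proves the claim about the hyperplane.

(iii) The numbers $b_j=-\bar q_h(0)G_j^2$ have one sign. Let $\Lambda=Kk^{-2}$. If $h/k$ is sufficiently small, depending on $K$, then
$$\sum_{k^2\lambda_j\ge T}\frac{G_j^2}{\lambda_j^2}\ge\Phi_h(\Lambda)-\Lambda^{-2}\sum_{k^2\lambda_j<T}G_j^2\ge\Big(\frac cK-\frac C{K^2}\Big)k^2.$$
We fix $K$ so large that the last bracket is positive. Then (7.2) and (i) give
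$$|\bar q-\tilde q_{kh}|_I\ge ck-Ck^{3/2}-Ch,$$
which is the lower bound for small $c_0$. The argument of Remark 7.2(b) covers inactive bounds for both schemes. ∎

### 7.3. Convergence to a wrong limit.

The last example shows that the number $-1$ in the condition $s+\sigma\ge-1$ cannot be lowered without losing convergence even for fixed data.

**Theorem 7.6.** *Let $-1<s<-\frac12$ and $u_0=g=\psi_s\in V^*$. Let $f,\hat u\in L^2(I,H)$, $\alpha>0$, and finite bounds $q^a<q^b$ be arbitrary. There is $c_0>0$ such that the following holds as $k\to0$ with $0<h\le c_0k$.*

(i) *Outside a set whose measure tends to zero, $\bar q_{kh}$ equals $q^a$ on the even intervals $I_m$ and $q^b$ on the odd ones, and $\tilde q_{kh}$ takes only these two values.*

(ii) *On uniform time grids, $\bar q_{kh}\rightharpoonup\frac12(q^a+q^b)$ in $L^2(I)$. This limit differs from $\bar q$ whenever $q^a+q^b\ne0$.*

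(iii) *If $q^a<0<q^b$, then $\liminf|\bar q-\tilde q_{kh}|_I>0$.*

*Proof.* For $\Lambda\ge\underline\lambda$, let $\Psi_h(\Lambda)=\sum_jG_j^2/(\Lambda+\lambda_j)$. By the definition of $\psi_s$, the quantity $\Psi_0(\Lambda)$ is comparable to $\Lambda^{-1-s}$.

By Galerkin orthogonality, $\Psi_0(\Lambda)-\Psi_h(\Lambda)$ is the squared distance of $(\Lambda+A)^{-1}g$ from $V_h$ in the norm $(\Lambda\|\cdot\|^2+\|\nabla\cdot\|^2)^{1/2}$. In particular $\Psi_h\le\Psi_0$, so
$$\sum_{\lambda_j\le\Lambda}G_j^2\le C\Lambda^{-s}.$$
For $\Lambda\le h^{-2}$, we approximate $\phi_l$ by its Ritz projection if $\nu_l\le h^{-2}$, and by zero otherwise. This bounds the distance by
$$C\sum_l\nu_l^{-1-s/2}\min\{h\nu_l,\nu_l^{1/2}\}\le Ch^{1+s}.$$
With $\Lambda=Kk^{-2}$ we conclude that
$$\sum_{k^2\lambda_j\ge T}\frac{G_j^2}{\lambda_j}\ge\Psi_h(\Lambda)-C\Lambda^{-1}k^{2s}\ge\big(cK^{-1-s}-CK^{-1}\big)k^{2+2s}-Ch^{2+2s}.$$
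If we choose first $K$ large and then $c_0$ small, the right-hand side is at least $ck^{2+2s}$.

Since $a_j=G_j$, the initial value contributes $\sum_jG_j^2(\zeta_j^\circ+\zeta_j)$ to $w_{kh}(\bar q_{kh})$. The contributions of $f$, $\hat u$, and the bounded control are bounded in $L^2(I)$ by (4.6) and Corollary 4.3. By (5.5), so are the sum of all terms $G_j^2\zeta_j^\circ$ and the sum of the terms $G_j^2\zeta_j$ with $k\lambda_j<4\gamma$. Lemma 5.3 therefore gives
$$\chi_k(t)\,w_{kh}(\bar q_{kh})(t)\ge c\,(T-t)\,k^{1+2s}-R_{kh}(t),\qquad|R_{kh}|_I\le C.$$

Here $k^{1+2s}\to\infty$. Hence, for each fixed $B>0$, we have $\chi_kw_{kh}(\bar q_{kh})\ge B$ outside a union of intervals whose measure tends to zero. By (3.5), this proves (i) for $\bar q_{kh}$.

Consider two consecutive midpoints at which this inequality holds. Between them, the linear function $-\alpha^{-1}\pi_kw_{kh}(\bar q_{kh})$ lies in $[q^a,q^b]$ on at most the fraction $\alpha(q^b-q^a)/(2B)$ of the interval. Since $B$ is arbitrary, (i) follows for $\tilde q_{kh}$.

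The weak convergence in (ii) is a consequence of (i). Finally, by (2.1), $\bar q$ is continuous with $\bar q(T)=P_{\rm ad}(0)$. This value differs from $\frac12(q^a+q^b)$ unless $q^a+q^b=0$. If $q^a<0<q^b$, then $\bar q$ stays away from both bounds near $T$, and (i) implies (iii). ∎
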